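# Normalization constraints that preserve integrality in the integral simplex using decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The integral simplex using decomposition (ISUD) improves a solution of a set partitioning problem by optimizing over a normalized cone of directions. The normalization weights are meant to discourage fractional directions. We ask when they are instead the cause of them, and we answer for two models that have no integrality gap. In vehicle scheduling on a transitive network, at a solution with a reserve vehicle, the weights admit an integral optimal direction for all arc costs if and only if they are additive over the new arcs of each column. The four normalizations studied by Rosat et al. (2014) violate this condition, and all four fail on one instance with five rows. For rules that weigh a path by its local pattern, we prove a dichotomy over acyclic networks: the best integral direction is found in polynomial time if the rule is additive, and finding it is NP-hard otherwise. In rostering with fixed workloads and assignment costs, the weights that preserve integrality are exactly the weighted incompatibility degrees, taken relative to the crew rows.

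**Key Words:** Set partitioning, integral simplex, normalization, vehicle scheduling, incompatibility degree.

## 1 Introduction

Let $A$ be an $m\times n$ binary matrix without zero columns, and let $c$ be a cost vector. The set partitioning problem is

$$\min\{c^Tx \mid Ax=\mathbf 1,\ x\in\{0,1\}^n\}. \tag{SPP}$$

Fix an integer solution $x^0$. The columns in its support $\mathcal P$ are called *current*, and $\mathcal Z$ is the set of the other columns. The feasible directions of the linear relaxation at $x^0$ form the cone

$$\Gamma=\{d\mid Ad=0,\ d_{\mathcal Z}\ge 0\}.$$

The inequalities $d_{\mathcal P}\le0$ are implied. A *normalization* is a vector $w$ with $w_{\mathcal Z}>0$ and $w_{\mathcal P}=0$. The second condition loses no generality [1, Corollary 5]. The maximum normalized augmentation problem is

$$z^\star=\min\{c^Td\mid d\in\Gamma,\ w^Td=1\}. \tag{MNA}$$

A direction is *integral* if it is a positive multiple of $y-x^0$ for an integer solution $y\ne x^0$, and *fractional* otherwise. The best normalized cost of an integral direction is

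$$z^{\rm int}=\min_{y\neq x^0}\frac{c^T(y-x^0)}{w^Ty}\ \ge\ z^\star .$$

We write $[S]$ for the unit vector of column $S$, $\chi_C$ for the incidence vector of a set $C$, and $u(C)$ for $u^T\chi_C$. All cycles are simple and directed.

### 1.1 Normalization in integral simplex methods

By the results of Trubin [2] and Balas and Padberg [3], an optimum of SPP can be reached along edges of the relaxation that join integer vertices. The ISUD algorithm of Zaghrouti et al. [4] looks for such edges by solving MNA. Rosat et al. [1] introduced general weights and compared four choices.

- MIMA: $w_j=1$.
- MMA: the constraint $\|d\|_1=1$.
- NORM: $w_j$ is the number of rows covered by column $j$.
- DEG: $w_j$ is the incompatibility degree. Choose a *representative* row in each current column, and let $\rho(i)$ be the representative of the current column covering row $i$. The degree of $j$ is the number of nonzero entries of $(A_{ij}-A_{\rho(i)j})_i$.

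When MNA returns a fractional direction, their *nonexhaustive branching* fixes its entering columns to zero and solves MNA again.

They also showed that any augmenting integral edge is optimal for suitable weights [1, Lemma 9], but those weights are built from the edge and the costs. Later work updates the weights after a fractional direction appears [5] or adds primal cuts [6]. We know of no earlier characterization of the weights that guarantee an integral direction without knowledge of the costs.

For network flows in arc variables, normalized augmentation is minimum mean cycle canceling [7]; Gauthier et al. [8] relate it to decomposition methods for linear programs. On 0–1 polytopes, the number of steps under the $\ell_1$ normalization is polynomial [9, 10], and Deza and Pokutta [11] bound it by $\frac32n^2\ln n$. In these settings every edge leads to an integer point. The relaxations studied here have an integer optimum, but they also have fractional vertices, and the weights decide whether ISUD is drawn to them.

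### 1.2 Contributions

Section 2 defines *safe* normalizations, those that admit an integral optimal direction for every cost vector of a given class. It also gives a small instance on which the four rules above fail.

Section 3 treats vehicle scheduling. On a transitive network with a reserve vehicle, the safe normalizations are exactly the additive ones (Theorem 4). Sufficiency is classical flow decomposition. The new part is necessity, which holds instance by instance and assumes nothing about the form of $w$. We also estimate $z^\star/z^{\rm int}$ for the four rules and, for bounded integer arc costs, give weights with which ISUD never branches.

Section 4 considers local rules on acyclic networks. Every nonadditive one makes the computation of $z^{\rm int}$ NP-hard, although SPP itself is then an assignment problem (Theorem 9).

Section 5 treats rostering with fixed workloads and assignment costs. There DEG, with the crew rows as representatives, is safe, and its weighted versions are the only safe normalizations (Theorem 11). Section 6 concludes.

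## 2 Safe normalizations: Generic framework

**Definition 1** A normalization $w$ is *safe* at $x^0$ for a class of cost vectors if $z^\star=z^{\rm int}$ for every cost vector of the class with $z^\star<0$.

The weights may depend arbitrarily on $A$ and $x^0$. Call a cost vector *gap-free* if the relaxation of SPP has an integer optimum. The usual parametric argument of fractional programming [12] gives a sufficient condition.

**Lemma 1** *If $z^\star<0$ and $c+\lambda w$ is gap-free for all $\lambda>0$, then $z^\star=z^{\rm int}$.*

**Proof.** Let $0<\lambda<-z^\star$. An optimal solution $d$ of MNA satisfies $(c+\lambda w)^Td<0$, so $x^0$ is not optimal for the relaxation with costs $c+\lambda w$. Some integer solution $y$ therefore has $(c+\lambda w)^T(y-x^0)<0$. Hence $z^{\rm int}<-\lambda$, and we let $\lambda$ tend to $-z^\star$. □

It is not enough that $c$ itself is gap-free.

**Example 1** There are two starting points $\sigma_1,\sigma_2$, one task $t$, and two end points $\tau_1,\tau_2$, each with one row. The seven columns are the four sets $P_{ij}=\{\sigma_i,t,\tau_j\}$ and the sets $Q_{ij}=\{\sigma_i,\tau_j\}$ with $(i,j)\ne(1,1)$. The current columns are $P_{11}$ and $Q_{22}$. Column $Q_{22}$ costs 1 and the others cost 0.

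Eliminating the current variables from $Ad=0$ leaves

$$d_{Q_{12}}=d_{P_{21}}+d_{P_{22}},\qquad d_{Q_{21}}=d_{P_{12}}+d_{P_{22}}.$$

There are thus three extreme directions. The table gives their costs and weights when each entering column has value 1, with $\sigma_1,\sigma_2$ as representatives for DEG.

| Entering columns | Type | Cost | MIMA | MMA | NORM | DEG |
|---|---|---|---|---|---|---|
| $P_{21},Q_{12}$ | integral | $-1$ | 2 | 4 | 5 | 6 |
| $P_{12},Q_{21}$ | integral | $-1$ | 2 | 4 | 5 | 4 |
| $P_{22},Q_{12},Q_{21}$ | fractional | $-2$ | 3 | 6 | 7 | 6 |

The fractional direction is the unique optimum under all four rules. Nonexhaustive branching then removes $Q_{12}$ and $Q_{21}$, and ISUD stops at cost 1 although the optimum is 0.

The three directions have the same leaving columns and lead to vertices of equal cost. This is the situation in which NORM was expected to select an integral direction [1, Section 3.3.1]. That argument sums the weights over the support of a direction, whereas the constraint multiplies each weight by the value of its variable.

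## 3 Vehicle scheduling

A *network* is a simple acyclic digraph $G=(V,E)$ with $m$ nodes, none isolated. Its sources and sinks are the starting and end points of the vehicles, and its other nodes are tasks. SPP has one row per node and one column per source–sink path. We keep all rows, including redundant ones. The cost of a path is the sum of its *arc costs* $\gamma_a$.

Adding a constant to all arc costs changes the cost of no direction, and positive scaling preserves all comparisons. Examples with rational costs can therefore be converted to nonnegative integer costs.

Every column covers exactly one source. Hence no column of $\mathcal Z$ is a sum of current columns, the reduced problem of ISUD is empty, and each iteration solves MNA. For the same reason $\sum_jd_j=0$ on $\Gamma$, so MMA is equivalent to $w_j=2$.

### 3.1 The exchange digraph

An arc is *current* if it lies on a current path, and *new* otherwise. The *exchange digraph* $H$ has the current arcs as its nodes. Each new arc $a=(r,s)$ is regarded as an arc $e\to e'$ of $H$, where $e$ is the current arc leaving $r$ and $e'$ is the current arc entering $s$. Thus, for distinct $e$ and $e'$, the arc $e\to e'$ exists exactly when $G$ has an arc from the tail of $e$ to the head of $e'$. This is the residual graph of the classical assignment formulation [13].

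For $a:e\to e'$, put $\bar\gamma_a=\gamma_a-\gamma_e$. The *crossover* $S_a$ is the unique path whose only new arc is $a$. For $d\in\Gamma$, define $f_a(d)=\sum_{S\ni a}d_S$ on the new arcs, and $\mu_B=-d_B$ on the current paths.

**Lemma 2**

*(i) For $d\in\Gamma\setminus\{0\}$, $f(d)$ is a nonzero nonnegative circulation in $H$, and $c^Td=\bar\gamma^Tf(d)$. Its flow through a node $e$ lying on the current path $B$ is $\varphi_e=-\sum_{S\ni e}d_S\le\mu_B$.*

*(ii) The map $y\mapsto f(y-x^0)$ is a bijection between integer solutions and families of node-disjoint cycles of $H$.*

*(iii) For every cycle $C$ of $H$, there is $d\in\Gamma$ with $d_{\mathcal Z}=\sum_{a\in C}[S_a]$. It satisfies $f(d)=\chi_C$.*

**Proof.** (i) The paths of $\mathcal Z$ are exactly those with a new arc, so $f(d)$ is nonnegative and nonzero. Let $e=(r,s)$ be current. Row $r$ of $Ad=0$ says that the flow leaving $e$ in $H$ equals $-\sum_{S\ni e}d_S$. Row $s$ says the same of the flow entering $e$. This gives conservation and the cost formula. The inequality holds because $B$ is the only current path containing $e$.

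(ii) Since $G$ is acyclic, an integer solution is the same as a set of arcs with one arc leaving each non-sink and one entering each non-source. Such sets arise exactly by adding the arcs of node-disjoint cycles of $H$ and removing the current arcs that are their nodes.

(iii) Let $e$ be a node of $C$ on the current path $B$. The crossover of the arc leaving $e$ contains the part of $B$ before $e$. The crossover of the arc entering $e$ contains the part after $e$. The crossovers therefore sum to a nonnegative combination of current columns. □

We write $y(C)$ for the solution associated with a cycle $C$. For a path $S\in\mathcal Z$, let $a_1,\dots,a_h$ be its new arcs in order, with $a_i:e_i\to e_i'$. The $e_i$ are distinct, and so are the $e_i'$.

**Observation 1** *None of the $e_i,e_i'$ is an arc of $S$. An integer solution contains $S$ if its cycles contain $a_1,\dots,a_h$ and have no current arc of $S$ as a node.*

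If $h\ge2$, let $t$ be the tail of $a_h$ in $G$, and let $B$ be the current path through $t$. Let $S^-$ follow $S$ up to $t$ and then follow $B$. Its new arcs are $a_1,\dots,a_{h-1}$. The pairs $\{S^-,S_{a_h}\}$ and $\{S,B\}$ cover the same nodes and arcs, with multiplicity. So if integer solutions $y^1$ and $y^2$ contain $S^-$ and $S_{a_h}$ respectively, then

$$d=(y^1-x^0)+(y^2-x^0)+[S]+[B]-[S^-]-[S_{a_h}] \tag{1}$$

belongs to $\Gamma$, and

$$c^Td=c^T(y^1+y^2-2x^0),\qquad w^Td=w^Ty^1+w^Ty^2+w_S-w_{S^-}-w_{S_{a_h}}. \tag{2}$$

### 3.2 Characterization of the safe normalizations

**Definition 2** Given $w$, let $u_a=w_{S_a}$ for each new arc $a$, and let $u(S)$ be the sum of $u_a$ over the new arcs of $S$. A path $S$ is *additive* if $w_S=u(S)$. The normalization is *additive* if every path is.

The simplest example gives each column its number of new arcs.

**Proposition 3** *On any network, an additive normalization is safe for arc costs. If $d$ is optimal for MNA, then every cycle $C$ in the support of $f(d)$ gives an optimal integral direction, proportional to $y(C)-x^0$.*

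**Proof.** Additivity gives $w^Td=u^Tf(d)$ on $\Gamma$. Since $y(C)-x^0\in\Gamma$, every cycle satisfies $\bar\gamma(C)\ge z^\star u(C)$. Decompose $f(d)$ into cycles, starting with any prescribed cycle of its support. As $\bar\gamma^Tf(d)=z^\star u^Tf(d)$, each cycle of the decomposition satisfies this inequality with equality. □

A network is *transitive* if $(r,s)$ is an arc whenever a directed path of positive length leads from $r$ to $s$. In scheduling terms, a vehicle may skip tasks. An *idle vehicle* is a current path consisting of one arc. It is a *reserve vehicle* if its source has an arc to every non-source and its sink has an arc from every non-sink. A reserve vehicle is then a node $o$ of $H$ joined in both directions to every other node.

**Theorem 4** *Let $G$ be transitive and let $x^0$ have a reserve vehicle. A normalization is safe at $x^0$ for arc costs if and only if it is additive.*

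The proof needs two cycles that exclude each other in an integer solution but can be combined as in (1).

**Lemma 5** *Under these hypotheses, each $S\in\mathcal Z$ has a cycle $C(S)$ in $H$ that contains $a_1,\dots,a_h$ and has node set $\{o,e_1,e_1',\dots,e_h,e_h'\}$. If $h\ge2$, there is also a cycle $D$ containing $a_h$, with nodes in $\{o,e_h,e_h'\}$, that meets $C(S^-)$ in exactly one node.*

**Proof.** We use induction on $h$. For $h=1$, take $o\to e_1\to e_1'\to o$, or the cycle of length two if $o\in\{e_1,e_1'\}$.

Let $h\ge2$. The tail $t$ of $e_h$ is a task, so $e_h\ne o$. If $e\ne o$ is a node of $C(S^-)$, a path of positive length leads in $G$ from the tail of $e$ to $t$. Thus $e\ne e_h$ by acyclicity, and $e\to e_h$ is an arc by transitivity. So $e_h$ lies outside $C(S^-)$ and receives an arc from each of its nodes.

If $e_h'$ lies on $C(S^-)$, let $g=e_h'$ and let $Q$ be the path $e_h\to e_h'$. Otherwise let $g=o$ and let $Q$ be $e_h\to e_h'\to o$. In both cases $Q$ meets $C(S^-)$ only at its last node $g$. Closing $Q$ with $g\to e_h$ gives $D$.

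For $i<h$ we have $e_i'\ne e_h'$. We also have $e_i'\ne o$, because $a_i$ does not end at a sink. Hence the arc $e\to g$ of $C(S^-)$ is none of $a_1,\dots,a_{h-1}$. Replacing it by $e\to e_h$ followed by $Q$ gives $C(S)$. □

**Proof.** *(Proof of Theorem 4)* Sufficiency is Proposition 3. Suppose that $w$ is safe.

*Step 1: $w_S\ge u(S)$ for every $S$.* Let $S$ have $h\ge2$ new arcs. Put $y^1=y(C(S^-))$, $y^2=y(D)$, and $M=w^Ty^1+w^Ty^2$. By Observation 1, $y^1$ contains $S^-$ and $y^2$ contains $S_{a_h}$.

Give the current arcs cost 0. Give the arcs of $C(S^-)$ negative costs with sum $-w^Ty^1$, and those of $D$ negative costs with sum $-w^Ty^2$. Give every other new arc cost $M$. An integer solution that uses such an arc has nonnegative cost. Since the two cycles share exactly one node, the remaining solutions are $x^0$, $y^1$, and $y^2$. Therefore $z^{\rm int}=-1$.

The direction (1) has cost $-M$, so safety forces $w^Td\ge M$. By (2), this means $w_S\ge w_{S^-}+u_{a_h}$. The claim follows by induction on $h$.

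*Step 2: equality holds.* Suppose that $w_S>u(S)$. Let $C=C(S)$ and $y=y(C)$. Since $y$ contains $S$, Step 1 gives $w^Ty>u(C)$. Assign cost 0 to the current arcs, $-1$ to the arcs of $C$, and $|C|$ to the other new arcs. Then $y$ is the only integer solution better than $x^0$. Using the direction of Lemma 2(iii),

$$z^\star\le-\frac{|C|}{u(C)}<-\frac{|C|}{w^Ty}=z^{\rm int},$$

a contradiction. □

Both $z^\star$ and $z^{\rm int}$ are continuous in the costs. Under the hypotheses of the theorem, a nonadditive normalization therefore fails on a nonempty open set of arc costs, whatever the tie-breaking rule.

**Corollary 6** *On a transitive network with at least one task, MIMA, MMA, NORM, and DEG are unsafe at every solution with a reserve vehicle.*

**Proof.** Let $(\sigma,\tau)$ be the reserve vehicle and $t$ a task. The path $S=(\sigma,t,\tau)$ has two new arcs. Under the first three rules, each of its two crossovers weighs at least as much as $S$.

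The vector defining DEG is linear in the column and vanishes on current columns. The vector of $S$ is thus the sum of those of its crossovers. These have opposite nonzero entries in the nonrepresentative row of $(\sigma,\tau)$. In all four cases $w_S<u(S)$. □

**Example 2** The reserve vehicle cannot be omitted from Theorem 4. Take two sources, two tasks, and two sinks, with all source–task, task–sink, and source–sink arcs. At any solution, $H$ has just two cycles, and their solutions consist of crossovers. Every $w$ with $w_S\ge u(S)$ for all $S$ is then safe, since $w^Td\ge u^Tf(d)$ with equality for these two solutions.

### 3.3 Size of the bias toward fractional directions

If $z^\star<0$, then $z^{\rm int}<0$ by Lemma 2 and cycle decomposition. The ratio $R=z^\star/z^{\rm int}\ge1$ measures how strongly the weights favor a fractional direction.

**Proposition 7** *On any network with $z^\star<0$, $R\le\sqrt m$ for MIMA and MMA, and $R\le m$ for NORM. There are arbitrarily large instances with $R\ge\sqrt m/2$ for MIMA and MMA, and with $R\ge m/4$ for NORM and for DEG with the sources as representatives.*

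**Proof.** Scale an optimal direction $d$ so that $\max_B\mu_B=1$. By Lemma 2(i), the matrix with off-diagonal entries $f(d)$ and diagonal entries $1-\varphi_e$ is doubly stochastic. Birkhoff's theorem gives a random integer solution $y$ with $\mathbb E f(y-x^0)=f(d)$. Taking expectations in $c^T(y-x^0)\ge z^{\rm int}w^Ty$ yields $R\le\mathbb E(w^Ty)/w^Td$.

A current path $B$ with $|B|$ nodes is absent from $y$ with probability at most $\min(1,|B|\mu_B)$. NORM is the form $\sum_B|B|\mu_B$ on $\Gamma$, so $R\le m$. MIMA is the form $\sum_B\mu_B$, and

$$\mathbb E(w^Ty)\le\sum_B\sqrt{|B|\mu_B}\le\sqrt{m\sum_B\mu_B}\le\sqrt m\sum_B\mu_B .$$

For the lower bounds, take an idle vehicle $o=(\sigma,\tau)$ and $q$ further current paths with $k$ arcs each, so that $m=q(k+1)+2$. Let $e_{i\ell}$ be the $\ell$th arc of path $i$. The new arcs are those of the cycles

$$C_\ell:\ o\to e_{1\ell}\to\dots\to e_{q\ell}\to o\qquad(1\le\ell\le k).$$

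The only integer solutions besides $x^0$ are the $y(C_\ell)$, and each replaces all $q+1$ paths. The new arcs together form $q+k$ paths of $G$. These cover $\sigma$ and $\tau$ exactly $k$ times and every other node once, so they are the entering columns of a direction $d$.

Give $o$ cost 1 and all other arcs cost 0. Each $y(C_\ell)$ gains 1, and $d$ gains $k$. For MIMA with $k=q$, we get $R\ge(q+1)/2\ge\sqrt m/2$. For NORM with $q=1$, we get $R\ge km/(3k+1)\ge m/4$.

Under DEG, the weight of a path is the size of its symmetric difference with the current path from the same source. With $q=1$, $y(C_\ell)$ weighs $2(k-\ell+2)$ and $d$ weighs $2k+2$. Choose costs so that each $y(C_\ell)$ gains its weight. Then $d$ gains $k(k+3)=km$, and $R\ge m/4$. □

### 3.4 Breaking ties

An additive normalization can have fractional optima tied with integral ones. Proposition 3 repairs them without branching. For bounded costs, a small multiple of MIMA removes them altogether.

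**Theorem 8** *Consider any network with integer arc costs in $[0,U]$, $U\ge1$. Number the arcs $a=1,\dots,|E|$, and let $K=2mU$ and $\varepsilon=K^{-|E|-2}$. At each solution use the weights*

$$w_S=\varepsilon+\sum_{a\in S,\ a\text{ new}}(1+K^{-a})\qquad(S\in\mathcal Z).$$

*At every nonoptimal solution, MNA has a unique optimum, and it is integral. ISUD reaches an optimal solution without branching in at most $2m\ln(mU)+1$ augmentations.*

**Proof.** Put $v_a=1+K^{-a}$, and let $\pi(C)=-\bar\gamma(C)\le mU$ be the gain of a cycle. Let $C^\star$ maximize $\pi(C)/v(C)$, with value $\lambda>0$. For another cycle $C$ with positive gain,

$$\pi(C^\star)v(C)-\pi(C)v(C^\star)=n_0+\sum_{a\ge1}n_aK^{-a}.$$

All coefficients are integers. For $a\ge1$ we have $|n_a|<K$, and some such $n_a$ is nonzero. The expression is therefore a nonzero multiple of $K^{-|E|}$. Since $\pi(C^\star)v(C)\le K^2$, we obtain $\pi(C)\le(1-\varepsilon)\lambda v(C)$. This also holds for cycles with nonpositive gain.

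Let $b\le v(C^\star)$ be the number of current paths containing a node of $C^\star$. The direction toward $y(C^\star)$ has normalized cost $-\lambda^\star$, where

$$\lambda^\star=\frac{\lambda v(C^\star)}{v(C^\star)+\varepsilon b}\ge\frac{\lambda}{1+\varepsilon}>(1-\varepsilon)\lambda .$$

For $d\in\Gamma\setminus\{0\}$, write $f(d)=\theta\chi_{C^\star}+f'$, where $\theta\ge0$ and $f'$ is a nonnegative combination of other cycles. Since $w^Td=v^Tf(d)+\varepsilon\sum_B\mu_B$,

$$c^Td+\lambda^\star w^Td\ \ge\ \big(\lambda^\star-(1-\varepsilon)\lambda\big)v^Tf'+\lambda^\star\varepsilon\Big(\sum_B\mu_B-\theta b\Big).$$

Both terms are nonnegative, the second by Lemma 2(i). If both vanish, then $f'=0$, $\theta>0$, and $\mu_B$ equals $\theta$ on those $b$ paths and 0 on the others. In that case $x^0+d/\theta$ is nonnegative and has the arc flows of $y(C^\star)$. The only paths within these arcs are those of $y(C^\star)$, so $x^0+d/\theta=y(C^\star)$.

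The count follows the standard geometric argument [9]. Every integer $y\ne x^0$ has $1\le w^Ty\le2m$, so each augmentation removes at least a fraction $1/(2m)$ of the gap to the optimum. This gap is an integer, initially at most $mU$. At an optimum no cycle has positive gain, so no augmenting direction exists. □

## 4 A dichotomy for local rules

The *pattern* of a path $S\in\mathcal Z$ is the digraph formed by $S$ and the current paths that meet it, with the current arcs and the arcs of $S$ marked.

**Definition 3** A *local rule* assigns a positive rational weight to each isomorphism class of patterns. It is *additive* if it gives an additive normalization at every solution of every network.

MIMA, MMA, NORM, and DEG with the sources as representatives are local. By Corollary 6 they are not additive.

**Theorem 9** *Fix a local rule. If it is additive, a best integral direction can be computed from the $u_a$ in polynomial time. If it is not additive, then:*

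*(i) there is a network instance with at most three integer solutions on which ISUD with nonexhaustive branching stops at a nonoptimal initial solution;*

*(ii) deciding whether $z^{\rm int}$ is less than a given rational number is NP-hard, even on networks with $O(m)$ source–sink paths.*

The additive case is a minimum ratio cycle problem in $H$, which is polynomial [14]. For the rest of this section the rule is not additive.

### 4.1 Isolating one nonadditive path

A *bridge* is a path from the source of one idle vehicle to the sink of another, with exactly two new arcs, its first and its last. If some bridge is nonadditive, let $S$ be such a bridge. Otherwise let $S$ be a nonadditive path with as few new arcs as possible, over all networks. In both cases $h\ge2$, the path $S^-$ is additive, and

$$\delta=w_S-u(S)=w_S-w_{S^-}-w_{S_{a_h}}\ne0 .$$

We build networks from disjoint copies of the pattern of $S$, extra idle vehicles, and links. A *link* from $e$ to $e'$ is a path $e\to o_1\to o_2\to e'$ of $H$ through two fresh idle vehicles. In $G$, each arc of a link leaves an added source or enters an added sink, so the network stays acyclic.

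Within a copy, $a_1,\dots,a_{h-1}$ form node-disjoint paths of $H$. Indeed, their tails are distinct, their heads are distinct, and $e_i'=e_j$ implies $j<i$ by acyclicity of $G$. Join these paths by links into one path $L$, and let $L'$ be the single arc $a_h$. We call $L$ and $L'$ the *lanes* of the copy.

As in Lemma 5, acyclicity shows that $e_h$ is not on $L$. If $e_h'$ is on $L$, it begins one of the joined paths, and we put that path first. There are thus two cases.

- *Case A:* the lanes are disjoint.
- *Case B:* they share one node $g$, the last of $L'$ and the first of $L$.

Further links may touch a copy only by entering the first node of a lane or by leaving the last node of a lane.

**Lemma 10** *In such a network, an integer solution $y$ uses each lane entirely or not at all. In a copy where it uses only $L$, only $L'$, or both, it contains $S^-$, $S_{a_h}$, or $S$, respectively. Moreover,*

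$$w^Ty=u^Tf(y-x^0)+\delta\,\nu(y), \tag{3}$$

*where $\nu(y)$ is the number of copies in which both lanes are used.*

**Proof.** The interior nodes of a lane have in-degree and out-degree one, which gives the first claim. A node of a copy other than $g$ can be on a cycle of $y$ only if it lies on a used lane, and $g$ lies on both lanes. Observation 1 gives the second claim.

Every other path of $y$ has only link arcs as new arcs. It therefore has at most one new arc, in which case it is additive, or it is a bridge. If $S$ is not a bridge, all bridges are additive.

Suppose that $S$ is a bridge whose tasks run from $s$ to $r$ along a current path. Then Case A holds. In $G$, link arcs enter the copy only at a sink or at the current successor of $r$. They leave it only from a source or from the current predecessor of $s$. No path contains two of them.

In either case, the copies of $S$ are the only nonadditive paths of $y$. □

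### 4.2 Proof of Theorem 9

All current arcs have cost 0.

**(i)** Use one copy. The middle arc of a link is a column by itself and belongs to no other column. Any direction with positive flow on a link has this column in its support, and branching then closes the link.

If $\delta>0$, use links to form one cycle $C$ through both lanes, and give it negative cost. By (3), $y(C)$ weighs $u(C)+\delta$. The direction of Lemma 2(iii) has the same cost and weighs $u(C)$. Every optimum of MNA is thus fractional. Branching closes a link of $C$, after which no direction remains.

If $\delta<0$, use links to close $L$ and $L'$ into two cycles with exactly one common node. This node is $g$ in Case B and an extra idle vehicle in Case A. Let $y^1,y^2$ be their solutions, and give the cycles costs $-w^Ty^1$ and $-w^Ty^2$. By (2), $z^\star<-1=z^{\rm int}$.

If every optimal direction has positive flow on both cycles, branching closes both. Otherwise some optimal direction uses only one cycle, and we delete the arcs of the other. By locality the remaining weights do not change, so again $z^\star<z^{\rm int}$, and branching closes the only cycle.

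**(ii)** We reduce from the problem of deciding whether a graph $F$ on $\{1,\dots,N\}$ has an independent set of size $\kappa\ge1$. The construction adapts the idea of paths with forbidden pairs [15].

Take idle vehicles $J_0,\dots,J_N$ and a return link from $J_N$ to $J_0$. Join $J_{i-1}$ to $J_i$ by a *yes-route* and a *no-route*. Each route runs through the pieces assigned to it below, joined by links. There is one copy for each edge of $F$. Each copy has bounded size and meets a bounded number of links, so the network has $O(m)$ paths.

We specify numbers $\tilde\gamma_a$, zero unless stated otherwise, and set $\gamma_a=\tilde\gamma_a-u_a$ on the new arcs. The $u_a$ take finitely many values, which depend only on the fixed rule, so the reduction is polynomial. By (3),

$$\Phi(y):=c^T(y-x^0)+w^Ty=\tilde\gamma^Tf(y-x^0)+\delta\nu(y).$$

We have $z^{\rm int}<-1$ if and only if $\Phi(y)<0$ for some $y$.

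*Case A.* For an edge $ij$ with $i<j$, put $L$ on the yes-route of $i$. Put $L'$ on the yes-route of $j$ if $\delta>0$, and on its no-route if $\delta<0$. The solutions $y\ne x^0$ correspond to vectors $\xi\in\{0,1\}^N$, where $\xi_i=1$ indicates the yes-route.

The copy for $ij$ contributes $\delta\xi_i\xi_j$ or $\delta\xi_i(1-\xi_j)$. In either case this is $|\delta|\xi_i\xi_j$ plus a linear term. We can therefore choose $\tilde\gamma$ on the return link and on the first arcs of the yes-routes so that

$$\Phi(y)=|\delta|\Big(\kappa-\tfrac12-\sum_i\xi_i+\sum_{ij\in E(F)}\xi_i\xi_j\Big).$$

The maximum of $\sum_i\xi_i-\sum_{ij}\xi_i\xi_j$ is the independence number of $F$, which settles this case.

*Case B.* A cycle through $g$ enters by $L'$ ($\alpha=1$) or directly by a link ($\alpha=0$). It leaves by $L$ ($\beta=1$) or directly by a link ($\beta=0$). We select two *passages* $(\alpha,\beta)$ and set $\tilde\gamma$ on the arcs at $g$ as follows.

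- If $\delta<0$, the passages are $(1,1)$ and $(0,0)$. Entry 1 and exit 1 each get $|\delta|/2$.
- If $\delta>0$, the passages are $(1,0)$ and $(0,1)$. Entry 0 gets $\delta/2$ and exit 1 gets $-\delta/2$.

Including the term $\delta\alpha\beta$, a passage contributes 0 to $\Phi$. Each of the other two combinations, called *crossings*, contributes $|\delta|/2$.

For an edge $ij$, put one passage on the yes-route of $i$ and the other on that of $j$. Let $\eta=|\delta|/(2N)$. Give the first arc of each yes-route the value $-\eta$, and the return link the total $(\kappa-\frac12)\eta$.

A solution with a crossing has $\Phi\ge|\delta|/2-N\eta=0$. A solution $y\ne x^0$ without crossings is a single cycle that follows one route for each $i$. It cannot visit any $g$ twice, so its yes-routes form an independent set $X$. Every independent set arises in this way, and $\Phi=(\kappa-\frac12-|X|)\eta$. This is negative exactly when $|X|\ge\kappa$. □

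## 5 Rostering and the incompatibility degree

Consider crews $v=1,\dots,p$. Crew $v$ has $k_v$ slots, and there are $\sum_vk_v$ tasks. SPP has one row per crew, one row per task, and a column $(v,S)$ for each crew $v$ and each set $S$ of $k_v$ tasks. Given a cost for each slot–task pair, the *assignment cost* of $(v,S)$ is the least cost of a bijection between the slots of $v$ and $S$.

Assignment costs are gap-free. A fractional solution gives a doubly stochastic slot–task matrix of the same cost, and Birkhoff's theorem applies.

Let $B_v$ be the current task set of crew $v$. With the crew rows as representatives, the incompatibility degree of $(v,S)$ is $|S\triangle B_v|$.

**Theorem 11** *At any solution of this model, a normalization is safe for assignment costs if and only if there are numbers $u_{vr}>0$ such that*

$$w_{(v,S)}=\sum_{r\in S\triangle B_v}u_{vr}\qquad\text{for all }(v,S).$$

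**Proof.** For such weights, $c+\lambda w$ is an assignment cost plus a constant for each crew. It is gap-free, and Lemma 1 gives safety.

Conversely, let $w$ be safe. Write $r\to s$ when task $s$ takes the slot currently held by $r$. A cycle on the tasks then defines a slot assignment, and hence an integer solution. For $r\in B_v$ and $s\notin B_v$, let $\omega(r,s)$ be the weight of $(v,B_v-r+s)$. Fix $(v,S)$, and list $B_v\setminus S=\{r_1,\dots,r_h\}$ and $S\setminus B_v=\{s_1,\dots,s_h\}$ in any order. We claim that

$$w_{(v,S)}=\sum_{i=1}^h\omega(r_i,s_i). \tag{4}$$

Let $h\ge2$. The cycles

$$r_1\to s_1\to\dots\to r_{h-1}\to s_{h-1}\to r_1\qquad\text{and}\qquad r_h\to s_h\to s_1\to r_h$$

share only $s_1$. Their solutions $y^1$ and $y^2$ give crew $v$ the sets $S^-=S-s_h+r_h$ and $S'=B_v-r_h+s_h$. Give current pairs cost 0, and give the arcs of the two cycles negative costs with sums $-w^Ty^1$ and $-w^Ty^2$. Give all other pairs cost $M=w^Ty^1+w^Ty^2$. The two cycles are the only slot assignments of negative cost. Thus the current columns cost 0, and $z^{\rm int}=-1$.

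In $y^1+y^2-2x^0$, replace $[v,S^-]+[v,S']$ by $[v,S]+[v,B_v]$. The result lies in $\Gamma$. Its cost is at most $-M$, because $S$ can be assigned by all the moves $r_i\to s_i$. Safety forces its weight to be at least $M$, that is, $w_{(v,S)}\ge w_{(v,S^-)}+\omega(r_h,s_h)$. By induction, "$\ge$" holds in (4) for every column and every ordering.

Suppose the inequality is strict. Let $y$ be the solution of the cycle $C:\ r_1\to s_1\to\dots\to r_h\to s_h\to r_1$. Every arc of $C$ joins tasks of different crews. Applying the inequality to each crew gives $w^Ty>\omega(C)$. Give current pairs cost 0, the arcs of $C$ cost $-1$, and all other pairs cost $|C|$. Then $z^{\rm int}=-|C|/w^Ty$. The single swaps associated with the arcs of $C$ remove and add each task of $C$ once. They form a direction of weight $\omega(C)$ and cost at most $-|C|$, contradicting safety. This proves (4).

Applying (4) with $h=2$ and both orderings gives

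$$\omega(r,s)+\omega(r',s')=\omega(r,s')+\omega(r',s)$$

for $r,r'\in B_v$ and $s,s'\notin B_v$. Hence $\omega(r,s)=u_{vr}+u_{vs}$ for suitable numbers. Since $\omega>0$, transferring a constant between the tasks inside and outside $B_v$ makes all of them positive. □

MIMA, MMA, and NORM give a double swap the same weight as a single swap of the same crew. They are therefore unsafe as soon as a double swap exists.

## 6 Conclusions

A normalization can create fractional directions in a problem that has no integrality gap. Under the hypotheses of Theorems 4 and 11, it avoids doing so exactly when it is additive over elementary changes: new connections in vehicle scheduling, and tasks gained or lost in rostering. This gives an exact justification of DEG in the second model, and shows that in the first it should be replaced by a count of new connections. For local rules on networks, any departure from additivity makes the best integral direction NP-hard to find.

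Both models are polynomially solvable, and we claim no general guarantee once work rules forbid some columns. The necessary conditions do apply to every larger class of instances that contains ours. Also, the direction of Theorem 8 remains the unique optimum whenever its own paths are allowed. We have run no numerical tests. It remains to evaluate these weights on crew scheduling instances, and to describe the safe normalizations at solutions without a reserve vehicle.
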